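# Memory and the convergence threshold of non-monotone direct search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct search along one random direction multiplies its stepsize by $\gamma>1$ after a success and by $\theta<1$ after a failure. The available complexity bounds, monotone or non-monotone, require $\gamma\theta>1$, and the monotone method is known to stall with positive probability when $\gamma\theta<1$. In this paper, we ask whether the memory of the max-$M$ acceptance rule moves this threshold. We show that it does, and we determine how much memory is needed. Let $\rho=\ln(1/\theta)/\ln\gamma$. For every $\gamma\ge2$ and every $\theta$, a sufficiently long memory gives expected complexity $\mathcal O(n\epsilon^{-2})$ on smooth functions in dimension $n\ge3$. As $\theta\to0$, a memory of order $\rho\ln\rho$ is necessary and sufficient. Memory $M=2$ already crosses the monotone threshold, whereas no memory suffices if $\theta$ is fixed and $\gamma$ is close to one. The results hold for exact and for stochastic function values. They rest on a single exponent, the growth rate of the stepsize on a linear function, whose sign decides between convergence and stalling.

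## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is smooth and bounded below, and only exact or noisy values of $f$ can be computed. Probabilistic direct search [6] tries a step of length $\Delta_k$ along a random unit vector $D_k$. It multiplies $\Delta_k$ by $\gamma>1$ if the step is accepted and by $\theta\in(0,1)$ otherwise. It takes
$$\rho=\frac{\ln(1/\theta)}{\ln\gamma}$$
successes to undo the effect of one failure on the stepsize. Half of all directions point uphill, so the stepsize of a monotone method tends to collapse when $\rho>1$, even far from stationarity.

The max-$M$ rule, which goes back to Grippo, Lampariello, and Lucidi [7], compares the trial value with the worst of the last $M$ accepted values. Some uphill steps then count as successes and enlarge the stepsize. These steps also use up the slack that made them acceptable, so their net effect is unclear. *Can memory make direct search converge for parameters with which the monotone method fails, and if so, how much memory does it take?*

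### 1.1 Literature review

Gratton, Royer, Vicente, and Zhang [6] proved convergence and an $\mathcal O(n\epsilon^{-2})$ iteration bound for the monotone method with $m$ independent uniform directions, provided $m>\log_2(1+\rho)$. Huang and Zhang [8] showed that if $m<\log_2(1+\rho)$, the method fails on convex functions with positive probability. For one direction, the monotone threshold is therefore $\rho=1$, that is, $\gamma\theta=1$. The known remedies change the poll, by adding independent directions or the opposite direction.

Ding, Tran, and Vicente [4] analyzed max-$M$ direct search with one uniform direction, for deterministic and stochastic functions. They use the renewal-reward framework of [2, 3] and assume $p\ln\gamma+(1-p)\ln\theta>0$, where $p<1/2$ is the probability of a good direction. This again forces $\gamma\theta>1$. In their analysis, memory enlarges the constants and leaves the admissible parameters unchanged.

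Two ideas from other areas are related to ours. Auger and Hansen [1] analyze a monotone evolution strategy through a Markov chain normalized by the stepsize, and they identify stepsize growth on linear functions as a sufficient condition for convergence. We borrow this viewpoint. Vihola [10] uses a half-space approximation to prove stability of adaptive Metropolis samplers with target acceptance rate below $1/2$. Our question concerns the other regime, since the acceptance rate that balances the stepsize is $\rho/(1+\rho)$.

### 1.2 Our contributions

We attach to the max-$M$ method an exponent $\chi=\chi(n,M,\gamma,\theta)$ that does not depend on $f$. If $\chi>0$, the expected complexity is $\mathcal O(\epsilon^{-2})$ on every smooth function bounded below (Theorem 3.2). If $\chi<0$, the method can converge to a non-stationary point on every such non-constant function (Theorem 3.3). We then prove the following, with constants independent of $n\ge3$.

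1. For every $M\ge2$, one has $\chi>0$ when $\rho<(4\gamma+1)/(4\gamma-1)$ (Theorem 4.1).
2. For $\gamma\ge2$ and $\rho\ge1$, one has $\chi>0$ when $M\ge C(\gamma)\rho\ln(2\rho)$ (Theorem 4.4).
3. For every $\gamma>1$ and large $\rho$, one has $\chi<0$ when $M\le c_1(\gamma)\rho\ln\rho$ (Theorem 5.3).
4. For fixed $\theta$ and $\gamma$ close to one, one has $\chi<0$ for every $M$ (Theorem 5.4).

In the first two cases the complexity is $\mathcal O(n\epsilon^{-2})$. To our knowledge, these are the first convergence results for this method when $\gamma\theta<1$.

The main difficulty is that no lower bound on the success probability better than $1/2$ holds at every iteration. We instead follow the distance from the current value to the reference value, and show that it tends to grow geometrically for a long time.

## 2 A linear model for max-$M$ non-monotone direct search

### 2.1 The algorithm

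Throughout, $n\ge3$ and $M\ge2$. The following scheme covers Algorithms 2 and 3 of [4].

> **Algorithm 1 (max-$M$ direct search with one random direction).**
> Choose $c>0$, $\Delta_0>0$, and $X_0$. Set $X_0^0=\dots=X_0^{M-1}=X_0$. For $k=0,1,\dots$, with $X_k=X_k^0$:
>
> 1. Draw $D_k$ uniformly from the unit sphere, independently of the past.
> 2. Observe $H_k+e_k$, where $H_k=\max_{0\le i<M}f(X_k^i)-f(X_k+\Delta_kD_k)$.
> 3. If $H_k+e_k\ge c\Delta_k^2$, the iteration succeeds. Set $X_{k+1}^0=X_k+\Delta_kD_k$, $X_{k+1}^i=X_k^{i-1}$ for $i\ge1$, and $\Delta_{k+1}=\gamma\Delta_k$.
> 4. Otherwise the iteration fails. Keep the stored points and set $\Delta_{k+1}=\theta\Delta_k$.

Here $e_k$ is the estimation error, which is zero for exact function values. Let $\mathcal F_k$ describe the history before iteration $k$, and let $\mathcal F_{k+1/2}$ also include $D_k$. We write $T_\epsilon=\inf\{k:\|\nabla f(X_k)\|\le\epsilon\}$.

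**Assumption 2.1.** One has $f\ge f^*$, and $\nabla f$ is $L$-Lipschitz with $L>0$.

We use one result of [4]. It is obtained by summing the merit function decrease proved there, which uses only the tail bound on the errors.

**Lemma 2.1** ([4, Lemmas 3.8 and 4.2]). *There are $\beta,C_0>0$, depending only on $M,\gamma,\theta$, with the following property. If $f\ge f^*$ and $P(e_k\ge t\mid\mathcal F_{k+1/2})\le\beta c\Delta_k^2/t$ for all $k$ and $t>0$, then*
$$E\sum_{k\ge0}\Delta_k^2\le B:=C_0\Big(\frac{f(X_0)-f^*}{c}+\Delta_0^2\Big).$$

**Assumption 2.2.** With this $\beta$, one has $P(|e_k|\ge t\mid\mathcal F_{k+1/2})\le\beta c\Delta_k^2/t$ for all $k$ and $t>0$.

This two-sided bound is the one that [4, Appendix B] derives from $\mathcal O(\Delta_k^{-4})$ samples.

### 2.2 The model and its exponent

For a unit vector $u$, let $Z=\sqrt{n/3}\,u^\top D_0$. Its density is
$$p(z)=p(0)\Big(1-\frac{3z^2}{n}\Big)^{(n-3)/2}\quad(z^2<n/3),\qquad p(0)=\sqrt{\frac3{\pi n}}\,\frac{\Gamma(n/2)}{\Gamma((n-1)/2)}.$$
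One has $EZ^2=1/3$ and $EZ^4\le1/3$. The density is even and non-increasing in $|z|$. By Khintchine's representation [5, Section V.9], $|Z|$ is therefore uniform on $[0,R]$ for a random $R$, and $ER^2=1$. Moreover,
$$p\le\sqrt{3/(2\pi)}<1/1.44\ \text{ everywhere},\qquad p\ge1/10\ \text{ on }(-1,1).\tag{2.1}$$
The first bound follows from $\Gamma(t+\frac12)\le\sqrt t\,\Gamma(t)$. The second follows from $p(0)=E[1/(2R)]\ge1/2$ and $p\ge e^{-3/2}p(0)$ on $(-1,1)$. We use no other properties of $Z$, which is why our constants do not depend on $n$.

The *linear model* describes Algorithm 1 on a linear function with $c=0$ and no errors. We reverse the sign, so that larger values are better. The model has a stepsize $\delta_k$ and a window of heights $Y_k=Y_k^0,\dots,Y_k^{M-1}$, with arbitrary initial values. Its *barrier* and *relative gap* are
$$b_k=\min_iY_k^i,\qquad r_k=(Y_k-b_k)/\delta_k.$$

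Let $Z_0,Z_1,\dots$ be independent copies of $Z$. Iteration $k$ succeeds if $Z_k\ge-r_k$. In that case $Y_{k+1}=Y_k+\delta_kZ_k$ enters the window, the oldest height leaves, and $\delta_{k+1}=\gamma\delta_k$. Otherwise the window is kept and $\delta_{k+1}=\theta\delta_k$. The barrier never decreases, so
$$r_{k+1}\le(r_k+Z_k)/\gamma\ \text{ after a success},\qquad r_{k+1}=r_k/\theta\ \text{ after a failure}.\tag{2.2}$$

The vector $S_k$ with entries $S_k^i=(Y_k-\min_{j\le i}Y_k^j)/\delta_k$ is a Markov chain. Indeed, $r_k=S_k^{M-1}$, a failure divides $S_k$ by $\theta$, and a success gives $S_{k+1}^i=(S_k^{i-1}+Z_k)^+/\gamma$ for $i\ge1$. One has $S_k=0$ exactly when $r_k=0$.

**Lemma 2.2.** *The chain has a unique invariant law $\pi$, and $\pi(r=0)>0$. Let $q$ be the probability of failure under $\pi$, and define*
$$\chi=(1-q)\ln\gamma+q\ln\theta=\big(1-(1+\rho)q\big)\ln\gamma.$$
*There is $C_1=C_1(M,\gamma,\theta)$ such that, for every initial state and every integrable stopping time $t$,*
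$$\big|E\ln(\delta_t/\delta_0)-\chi\,Et\big|\le C_1.\tag{2.3}$$

**Proof.** Suppose that $Z_0\in[\frac12,1]$ and $Z_j\in[-\gamma^{-j}/(2M),0]$ for $1\le j<M$. The height $Y_0$ stays in the window during these $M$ iterations, and no trial height is below it. All of them succeed, and $Y_1\ge\dots\ge Y_M$, so $S_M=0$.

By (2.1), this event has probability at least some $\alpha(M,\gamma)>0$ from every state. Doeblin's theorem [9, Chapter 16] gives a unique invariant law, at total variation distance at most $(1-\alpha)^{\lfloor k/M\rfloor}$ from the law of $S_k$. Also $\pi(r=0)\ge\alpha$. Hence
$$u(S)=\sum_{k\ge0}\big(E[\ln(\delta_{k+1}/\delta_k)\mid S_0=S]-\chi\big)$$
satisfies $|u|\le M\ln(\gamma/\theta)/\alpha$. The process $\ln\delta_k-\chi k+u(S_k)$ is a martingale with bounded increments, and optional stopping gives (2.3). $\square$

For the monotone method, $q=1/2$ and the exponent is $\frac12\ln(\gamma\theta)$.

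The next lemma shows that little happens while the relative gap is large.

**Lemma 2.3.** *Let $\tau=\min\{k\ge0:r_k\le1\}$. Then $E\tau$ is bounded over all initial states, and there is $C=C(\gamma)$ such that $E\sum_{k<\tau}1/r_k\le C$ from every state. Consequently, the expected number of failures before $\tau$ is at most $C$, and*
$$E_\pi\min(1,1/r)\le(1+C)\,\pi(r\le1).\tag{2.4}$$

**Proof.** The previous proof gives $E\tau\le M/\alpha$. Let $v=\min(1,\sqrt\gamma-1)$, and call iteration $k$ *calm* if $|Z_k|\le vr_k$. A calm iteration succeeds and gives $r_{k+1}\le r_k/\sqrt\gamma$. Cut the iterations before $\tau$ into stretches, ending a stretch at each iteration that is not calm. On every stretch,
$$\sum1/r_k\le A:=(1-\gamma^{-1/2})^{-1}.$$

When $r_k>1$, the conditional probability $a_k$ of a calm iteration satisfies
$$a_k\ge\max\big(v/5,\ 1-1/(vr_k)\big)\ge e^{-A'/r_k}$$
for some $A'=A'(\gamma)$. Thus $\prod_{k<\min(j,\tau)}\mathbf 1_{\{k\text{ calm}\}}/a_k$ is a martingale in $j$, with mean one and bounded by $e^{AA'}$. So from any state, all iterations before $\tau$ are calm with probability at least $e^{-AA'}$. The expected number of stretches is at most $e^{AA'}$, and we may take $C=Ae^{AA'}$.

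The bound on failures follows from $P(Z<-r)\le1/r$. Kac's formula [9, Chapter 10] states that $E_\pi\varphi=E_\pi[\mathbf 1_{\{r_0\le1\}}\sum_{k<\tau^+}\varphi(S_k)]$ for $\varphi\ge0$, where $\tau^+=\min\{k\ge1:r_k\le1\}$. This gives (2.4). $\square$

We will use the following construction twice. Suppose that $r_k\le1$, and let $0<\zeta\le1$. A *$\zeta$-launch* is the event
$$Z_k\in[-r_k,-r_k+\zeta],\qquad Z_{k+1}\in[\tfrac12,1].$$
It has probability at least $\zeta/200$. On this event both iterations succeed, and $r_{k+1}\le\zeta$. After a launch, we measure heights from $b_{k+1}$, take $\delta_{k+1}$ as the unit, and relabel time $k+2$ as time $0$. The previous height lies in $[0,\zeta]$ and is still in the window, so
$$Y_0\in[\tfrac12,2],\quad\delta_0=\gamma,\quad b_j\ge0\text{ for all }j,\quad b_j\le\zeta\text{ until }M-1\text{ more successes have occurred}.\tag{2.5}$$

## 3 Non-monotone direct search for smooth functions

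We first show that Algorithm 1 follows the linear model when its stepsize is small relative to the gradient.

**Lemma 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $|\chi|\ge\mu>0$. There are $N\in\mathbb N$ and $\kappa>0$, depending only on $\mu,M,\gamma,\theta$, such that*
$$\operatorname{sign}(\chi)\,E\big[\ln(\Delta_{k+N}/\Delta_k)\mid\mathcal F_k\big]\ge1\qquad\text{whenever}\quad\Delta_k\le\frac{\kappa\|\nabla f(X_k)\|}{\sqrt n\,(L+c)}.$$

**Proof.** Let $N=\lceil(C_1+2)/\mu\rceil$ and $\alpha=1/(2N^2\ln(\gamma/\theta))$. Condition on $\mathcal F_k$ and relabel $k$ as $0$, so that the stored points are arbitrary. With $g=\sqrt{3/n}\,\|\nabla f(X_0)\|$, run the linear model with
$$\delta_0=\Delta_0,\qquad Y_0^i=-f(X_0^i)/g,\qquad Z_j=-\nabla f(X_0)^\top D_j/g.$$

Suppose that the algorithm and the model have made the same decisions before iteration $j<N$. Then $\Delta_j=\delta_j\in[\theta^N\Delta_0,\gamma^N\Delta_0]$, and all trial points lie within $N\gamma^N\Delta_0$ of $X_0$. Their model heights equal $-1/g$ times the linearization of $f$ at $X_0$. Therefore
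$$|H_j-g\Delta_j(r_j+Z_j)|\le LN^2\gamma^{2N}\Delta_0^2.$$

Except with probability $\alpha$, one has $|e_j|\le\beta c\Delta_j^2/\alpha$. The two decisions can then differ only if
$$|r_j+Z_j|\le(N^2+1+\beta/\alpha)\gamma^{2N}\theta^{-N}\kappa.$$
Choose $\kappa$ so that the right-hand side is $\alpha/2$. Since $r_j$ is $\mathcal F_j$-measurable, (2.1) bounds the probability of this event by $\alpha$.

All $N$ decisions thus agree except with probability $2N\alpha$. Since $|\ln(\Delta_N/\delta_N)|\le N\ln(\gamma/\theta)$, the means of $\ln\Delta_N$ and $\ln\delta_N$ differ by at most one. Now apply (2.3) with $t=N$. $\square$

**Theorem 3.2 (expected number of iterations).** *Let Assumptions 2.1 and 2.2 hold, and let $\chi\ge\mu>0$. There is $C=C(\mu,M,\gamma,\theta)$ such that, for all $\epsilon>0$,*
$$E[T_\epsilon]\le C\Big(\frac{n(L+c)^2B}{\epsilon^2}+\ln\frac B{\Delta_0^2}\Big).$$

**Proof.** Let $\delta_\epsilon=\kappa\epsilon/(\sqrt n(L+c))$ and $J=\inf\{j:\|\nabla f(X_{jN})\|\le\epsilon\}$. For $j<J$,
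$$E\big[\ln(\Delta_{(j+1)N}/\Delta_{jN})\mid\mathcal F_{jN}\big]\ge1-\big(1+N\ln(1/\theta)\big)\Delta_{jN}^2/\delta_\epsilon^2.$$
This follows from Lemma 3.1 if $\Delta_{jN}\le\delta_\epsilon$, and from $\Delta_{(j+1)N}\ge\theta^N\Delta_{jN}$ otherwise.

Sum over $j<J_m:=\min(J,m)$. Lemma 2.1 and Jensen's inequality give $E\ln\Delta_{J_mN}\le\frac12\ln B$. Hence
$$EJ_m\le\tfrac12\ln(B/\Delta_0^2)+\big(1+N\ln(1/\theta)\big)B/\delta_\epsilon^2.$$
Let $m\to\infty$ and use $T_\epsilon\le NJ$. $\square$

For the converse we show, as is done in [8] for the monotone method, that the sum of all stepsizes can be small.

**Theorem 3.3 (non-convergence).** *Let Assumptions 2.1 and 2.2 hold, let $\chi<0$, and let $\nabla f(X_0)\ne0$. The probability that $X_k$ converges to a non-stationary point tends to one as $\Delta_0\to0$. If $f$ is convex and its values are exact, this probability is positive for every $\Delta_0$.*

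**Proof.** Take $\mu=|\chi|$ in Lemma 3.1, and let $G=\|\nabla f(X_0)\|$. On the closed ball of radius $G/(2L)$ around $X_0$, one has $\|\nabla f\|\ge G/2$. Put
$$d=\min\Big(\frac{\kappa G}{2\sqrt n(L+c)},\ \frac G{2LN\gamma^N}\Big),$$
and let $\sigma$ be the first $j$ for which $X_{jN}$ is outside the ball or $\Delta_{jN}>d$.

For $j<\sigma$, the increment $\ln(\Delta_{(j+1)N}/\Delta_{jN})$ has conditional mean at most $-1$. Its absolute value is at most $\Lambda=N\ln(\gamma/\theta)$, and $\Lambda\ge1$. With $s=1/(2\Lambda^2)$, the inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives
$$E[\Delta_{(j+1)N}^s\mid\mathcal F_{jN}]\le(1-s/2)\Delta_{jN}^s.$$
It follows that
$$E\Big(\sum_{j\le\sigma}\Delta_{jN}\Big)^s\le E\sum_{j\le\sigma}\Delta_{jN}^s\le2\Delta_0^s/s.$$
Thus $\sum_{j\le\sigma}\Delta_{jN}\le d$ except with probability $(2/s)(\Delta_0/d)^s$. Block $j$ moves the iterate by at most $N\gamma^N\Delta_{jN}$. So on this event $\sigma=\infty$, and the iterates converge inside the ball.

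Now let $f$ be convex with exact values. With probability $2^{-K}$, the first $K$ directions satisfy $\nabla f(X_0)^\top D_k\ge0$ and all fail. This restarts the method at $X_0$ with stepsize $\theta^K\Delta_0$, and the first part applies for large $K$. $\square$

## 4 Memory lengths that are sufficient

### 4.1 Short memory

**Theorem 4.1.** *For every $M\ge2$, one has $q\le\frac12-\frac1{8\gamma}$. Consequently, if $\rho<(4\gamma+1)/(4\gamma-1)$, then $\chi>0$, and $E[T_\epsilon]=\mathcal O(n\epsilon^{-2})$ under Assumptions 2.1 and 2.2.*

**Proof.** Start the model from $\pi$. If $Z_0>0$, iteration $0$ succeeds and $r_1\ge Z_0/\gamma$. So iteration $1$ succeeds if $Z_1\ge0$, and also if $Z_0>0$ and $-Z_0/\gamma\le Z_1<0$. The distribution function of $|Z|$ is concave, so the second event has probability
$$\tfrac14P(|Z_1|\le|Z_0|/\gamma)\ge\tfrac1{4\gamma}P(|Z_1|\le|Z_0|)=\tfrac1{8\gamma}.$$
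The resulting lower bound on $\chi$ is independent of $n$, and Theorem 3.2 applies. $\square$

This covers the usual choice $\gamma=2$, $\theta=1/2$. It also covers $\gamma=2$, $\theta=0.45$, for which the monotone method fails on $\|x\|^2$ with positive probability [8].

### 4.2 Long memory

We now let $\theta$ be arbitrarily small. If the barrier stayed at zero, a natural merit function would be $\ln Y_k$. It does not work, because short symmetric steps decrease it on average. We add a bounded reward for having a large stepsize relative to $Y_k$. Let
$$h(y)=\min\Big(\frac37\ln\Big(1+\frac5{4y}\Big),\ \bar h\Big),\qquad y>0,$$
where $\bar h$ is a constant, and let
$$\xi(y,z)=\begin{cases}\ln(1+z/y)+h\big((y+z)/2\big)-h(y),&z>-y,\\-h(y),&z\le-y.\end{cases}$$
The second line gives up the whole reward at a failure. This makes the next inequality independent of $\theta$. Its proof is a computation, given in Appendix A.

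**Lemma 4.2.** *There are absolute constants $\bar h\ge1$ and $\lambda,s\in(0,1)$ such that, for all $y>0$,*
$$E\exp\big(-s\,[\xi(y,Z)-\lambda\mathbf 1_{\{Z<-y/2\}}]\big)\le1.$$

Fix these constants and put $\eta=e^{-\bar h}<1/2$. Let $y_k=Y_k/\delta_k$, and let $U_k$ count the failures before iteration $k$. Our merit function is
$$\Psi_k=\ln Y_k+h(y_k)-\lambda U_k.$$
It tolerates a moving barrier, as long as the barrier is low compared with the current height.

**Lemma 4.3.** *Let $\gamma\ge2$. If $Y_k>0$ and $0\le b_k\le\eta Y_k$, then $E[e^{-s\Psi_{k+1}}\mid\mathcal F_k]\le e^{-s\Psi_k}$.*

**Proof.** Almost surely $Y_{k+1}>0$. After a success, $\Psi_{k+1}-\Psi_k\ge\xi(y_k,Z_k)$, because $h$ is non-increasing and $\gamma\ge2$.

A failure implies $1+Z_k/y_k<\eta$. Then $Z_k<-y_k/2$, and $\xi(y_k,Z_k)\le-h(y_k)$ because $\ln\eta+\bar h=0$. Hence
$$\Psi_{k+1}-\Psi_k\ge-h(y_k)-\lambda\ge\xi(y_k,Z_k)-\lambda.$$
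Lemma 4.2 completes the proof. $\square$

The barrier is at most the height of $M-1$ iterations ago. So geometric growth of the heights keeps the barrier low, and a low barrier sustains the growth. We show that this regime lasts long enough to pay for its occasional breakdown.

**Theorem 4.4.** *For every $\gamma\ge2$ there is $C=C(\gamma)$ such that*
$$\rho\ge1\ \text{ and }\ M\ge C\rho\ln(2\rho)\quad\Longrightarrow\quad\chi\ge\frac1{C\rho^2}.$$
*In that case, $E[T_\epsilon]=\mathcal O(n\epsilon^{-2})$ under Assumptions 2.1 and 2.2.*

**Proof.** Constants in this proof depend only on $\gamma$. Let $\zeta=\frac12\eta^28^{-1/s}$, and let $T\ge5$ be an integer chosen below.

We divide the run of the model into cycles. A cycle waits until $r\le1$ and then performs two iterations. If these are not a $\zeta$-launch, the cycle ends. Otherwise we use the coordinates (2.5), and the cycle ends at time
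$$\bar\sigma=\min(\sigma,T),\qquad\sigma=\inf\{j:b_j>\eta Y_j\}.$$
Steps 1 and 2 are conditional on a launch.

**Step 1: the change in the stepsize.** Let $V=\max_{j\le\bar\sigma}(\Psi_0-\Psi_j)$. By Lemma 4.3 and the maximal inequality for non-negative supermartingales, $P(V\ge t)\le e^{-st}$. Since $\Psi_0\ge-\ln2$,
$$\ln Y_j\ge\lambda U_j-V-\bar h-\ln2\qquad(j\le\bar\sigma).\tag{4.1}$$

Let $Z^*=\max_{j<T}|Z_j|$, so that $E(Z^*)^2\le T/3$. One has $y_0\le1$. Before $\bar\sigma$, a success gives $y_{j+1}\le(y_j+Z^*)/2$, and a failure requires $y_j<2Z^*$. By induction,
$$y_j\le2(1+Z^*)/\theta\qquad(j\le\bar\sigma).\tag{4.2}$$
Combining (4.1) and (4.2) gives $\ln(\delta_{\bar\sigma}/\delta_0)\ge\lambda U_{\bar\sigma}-\Lambda$, where
$$\Lambda=V+\bar h+\ln\big(4\gamma(1+Z^*)/\theta\big),\qquad E\Lambda\le C(\rho+\ln T).$$

Since $1+\rho\le2\rho$, the stepsize rule also gives, for $i<j$,
$$U_j-U_i\le\frac{j-i}{4\rho}\quad\Longrightarrow\quad\delta_j\ge\gamma^{(j-i)/2}\delta_i.\tag{4.3}$$
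When $\sigma\ge T$, we use (4.3) if $U_T\le T/(4\rho)$ and the preceding bound otherwise. In all cases,
$$\ln(\delta_{\bar\sigma}/\delta_0)\ge\frac{\lambda T}{4\rho}\mathbf 1_{\{\sigma\ge T\}}-\Lambda.\tag{4.4}$$

**Step 2: the barrier stays low.** Put $N=M-1$, and suppose that
$$\gamma^{N/2}>\frac{16\gamma T^2}{\eta\theta},\qquad T\exp\Big(2s\bar h-\frac{s\lambda N}{4\rho}\Big)\le\frac18.\tag{4.5}$$
We claim that $P(\sigma<T)\le1/2$. Each of the following four events has probability at most $1/8$.

- (a) $V\ge(\ln8)/s$. This follows from the tail bound on $V$.
- (b) $1+Z^*>T$. The probability is at most $T/(3(T-1)^2)$.
- (c) $y_j<1/(8\gamma T)$ for some $j\le\bar\sigma$. One has $y_0\ge1/(2\gamma)$, and failures increase $y$. So this event requires $0\le y_i+Z_i<1/(8T)$ for some $i<\bar\sigma$, and (2.1) applies.
- (d) For some $0\le i<T$, one has $\sigma=i+N$ and $\Psi_\sigma-\Psi_i\le2\bar h-\lambda N/(4\rho)$. For each fixed $i$, apply Lemma 4.3 from time $i$ and Markov's inequality. Then sum over $i$ and use (4.5).

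Suppose that $\sigma<T$ and that none of (a), (b), (c) occurs. If $\sigma<N$, then (2.5) gives $Y_\sigma<\zeta/\eta$. By (4.1) and the choice of $\zeta$, this would imply (a). Hence $i=\sigma-N\ge0$.

The height $Y_i$ is still in the window at time $\sigma$, so $Y_\sigma<b_\sigma/\eta\le Y_i/\eta$. Therefore
$$\frac{\delta_\sigma}{\delta_i}=\frac{Y_\sigma}{Y_i}\cdot\frac{y_i}{y_\sigma}\le\frac{16\gamma T^2}{\eta\theta}<\gamma^{N/2}.$$
By (4.3), $U_\sigma-U_i>N/(4\rho)$. Together with $\ln(Y_\sigma/Y_i)<\bar h$, this implies (d). The claim follows.

**Step 3: the balance over a cycle.** Let $\tau$ be the waiting time of a cycle. By Lemma 2.3, the expected change of $\ln\delta$ during the wait is at least $E\tau\ln\gamma-C\rho$. A missed launch loses at most $2\rho\ln\gamma$. By (4.4) and Step 2, the expected change over the whole cycle, from any state, is at least
$$E\tau\,\ln\gamma+\frac{\zeta}{200}\cdot\frac{\lambda T}{8\rho}-C(\rho+\ln T).$$
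Take $T=\lceil C'\rho^2\rceil$, with $C'$ so large that this is at least $E\tau\ln\gamma+1$. For this $T$, condition (4.5) holds when $M\ge C\rho\ln(2\rho)$ with $C$ large.

A cycle lasts at most $\tau+T+2$ iterations. Hence the end $t_m$ of the $m$-th cycle is integrable and satisfies $E\ln(\delta_{t_m}/\delta_0)\ge Et_m/(T+2)$. Since $t_m\ge2m$, inequality (2.3) gives $\chi\ge1/(T+2)$. The complexity bound follows from Theorem 3.2. $\square$

## 5 Memory lengths that are insufficient

Our upper bounds on $\chi$ come from merit functions of the form $\ln\delta+w(r)$.

**Lemma 5.1.** *Let $w:[0,\infty)\to[0,\infty)$ satisfy $0\le w'(r)\le\min(1,1/r)$. Then $\chi\le E_\pi d(r)$, where*
$$d(r)=E\Big[\ln\gamma+w\Big(\frac{r+Z}\gamma\Big)-w(r);\ Z\ge-r\Big]+P(Z<-r)\Big(\ln\theta+w\Big(\frac r\theta\Big)-w(r)\Big).$$

**Proof.** Start from $\pi$. For each $m$, the variable $\min(w(r_1),m)-\min(w(r_0),m)$ has mean zero. By (2.2), it is at most $|Z_0|+\ln(1/\theta)$. Fatou's lemma gives $E[w(r_1)-w(r_0)]\ge0$. Add $\chi=E\ln(\delta_1/\delta_0)$ and use (2.2) again. $\square$

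### 5.1 The order $\rho\ln\rho$ is necessary

A failure at $r=0$ is costly, because there is no gap that lets the stepsize recover. The next lemma bounds from below how often this state occurs.

**Lemma 5.2.** *Let $\rho\ge2+2\log_\gamma2$ and $K=1+\lceil2M/\rho\rceil$. There is $C=C(\gamma)$ such that*
$$\pi(r=0)\ge e^{-CK}\pi(r\le1).$$

**Proof.** From a state with $r\le1$, require a $\zeta$-launch with $\zeta=2^{-K-1}$, and use the coordinates (2.5). We will prescribe $M-1$ further successes, the last of which reaches the lowest height since time $0$. At that moment $r=0$.

We proceed in stages. A stage starts with a stepsize $\delta$ and a height $Y$ that is the lowest since time $0$. Let $\ell$ be the number of integers $j\ge0$ with $\delta\gamma^j\le2Y$, or the number of successes still missing if that is smaller. If $\ell\ge1$, require that the next $\ell$ variables $Z'_1,\dots,Z'_\ell$ satisfy
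$$\sum_{j<\ell}\gamma^{j-\ell}|Z'_j|\le\tfrac1{12},\qquad Z'_\ell\in[-\tfrac16,-\tfrac1{12}].$$
This has probability at least some $\alpha(\gamma)>0$, whatever $\ell$ is. To see this, choose $I$ with $\sum_{i>I}\gamma^{-i}\le1/48$. By Markov's inequality, the terms with $\ell-j>I$ sum to at most $1/24$ with probability at least $1/2$. The remaining at most $I+1$ variables are handled by (2.1).

Since $\delta\gamma^{\ell-1}\le2Y$, all $\ell$ trial heights are at least $Y/2$. They are all accepted provided $Y/2\ge\zeta$. The final height $Y'\in[Y/2,Y]$ is again the lowest since time $0$. If $\ell=0$, put $Y'=Y$.

If successes are still missing, then the stepsize $\delta'=\delta\gamma^\ell$ exceeds $2Y'$. We then require that the next variable lie in $[-1,-\frac12]$. This has probability at least $1/20$, causes a failure, and ends the stage.

One has $\delta'\le2\gamma Y\le4\gamma Y'$ if $\ell\ge1$, and also in the first stage if $\ell=0$. The next stage therefore starts with stepsize at most $4\gamma\theta Y'$. It either completes the construction or contains at least $\rho-1-\log_\gamma2\ge\rho/2$ successes. So there are at most $K$ stages. Each starts with $Y\ge2^{-K}=2\zeta$, as was needed.

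We have shown that $r=0$ at one of the $K$ times $M+1,\dots,M+K$, counted from the start of the launch, with probability at least $(\zeta/200)(\alpha/20)^K$. By stationarity,
$$K\,\pi(r=0)\ge(\zeta/200)(\alpha/20)^K\,\pi(r\le1).\qquad\square$$

**Theorem 5.3.** *For every $\gamma>1$ there are $c_1,\rho_0>0$, depending only on $\gamma$, such that $\chi<0$ whenever $\rho\ge\rho_0$ and $M\le c_1\rho\ln\rho$.*

**Proof.** Take $w(r)=\ln(1+r)$ in Lemma 5.1. The success term of $d(r)$ is at most $(\gamma+1)/(1+r)$. The failure term is non-positive, and it equals $\frac12\ln\theta$ at $r=0$. By (2.4) and Lemma 5.2, there is $C=C(\gamma)$ with
$$\chi\le\pi(r\le1)\Big(C-\tfrac12e^{-CK}\rho\ln\gamma\Big).$$
With $c_1=1/(4C)$, one has $K\le2+2c_1\ln\rho$ and so $e^{-CK}\ge e^{-2C}\rho^{-1/2}$. The bracket is negative for large $\rho$, and $\pi(r\le1)>0$. $\square$

### 5.2 Slow expansion cannot be repaired by memory

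Theorem 4.4 assumes $\gamma\ge2$. Some lower bound of this kind is unavoidable.

**Theorem 5.4.** *For every $\theta_0\in(0,1)$ there is $\gamma_0>1$ such that $\chi<0$ for all $\gamma\in(1,\gamma_0]$, $\theta\in(0,\theta_0]$, $M\ge2$, and $n\ge3$.*

**Proof.** Let $\gamma\le2$. For a small $v\in(0,1]$, apply Lemma 5.1 to
$$w(r)=\int_0^v\frac{1-e^{-ur}}u\,du.$$
Put $t=\min(v,1/r)$ and $A=\int_0^vue^{-ur}du$. Then $w$ is concave, $w'(r)\le t$, and $t^2/(2e)\le A\le t^2$. A change of variables gives
$$\ln\gamma+w(r/\gamma)-w(r)=\int_{v/\gamma}^v\frac{e^{-ur}}u\,du\le e^{-vr/2}\ln\gamma,$$
$$\ln\theta+w(r/\theta)-w(r)=-\int_v^{v/\theta}\frac{e^{-ur}}u\,du=:-Q(r).$$

For $|z|\le r$, the inequality $\cosh(uz)\ge1+u^2z^2/2$ gives $w(r+z)+w(r-z)-2w(r)\le-Az^2$. For $z>r$, concavity gives $w(r+z)-w(r)\le tz$. Using symmetry and $EZ^2=1/3$, we obtain
$$d(r)\le\ln\gamma\;E[e^{-v(r+Z)/2};Z\ge-r]-\frac A6+E[(tZ)^2+tZ-Q(r);\ Z>r].$$

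If $r\le1/v$, then $Q(r)\ge e^{-1/\theta_0}\ln(1/\theta_0)$. If $r>1/v$, then $tZ>1$ on $\{Z>r\}$. In both cases the last integrand is at most $C(\theta_0)(tZ)^4$. Since $t\le v$ and $12e<40$, we can fix $v=v(\theta_0)$ so that the last two terms sum to at most $-t^2/40$.

The first expectation is at most $e^{-vr/4}+P(Z<-r/2)$. By Chebyshev's inequality, this is at most $C(v)t^2$. Hence $d(r)<0$ for every $r$ as soon as $C(v)\ln\gamma<1/40$. $\square$

## 6 Conclusions and future work

Memory changes the set of parameters for which probabilistic direct search converges. With one random direction and a fixed $\gamma\ge2$, every contraction factor becomes admissible. As $\theta\to0$, the memory required is of exact order $\ln(1/\theta)\ln\ln(1/\theta)$. For fixed $\theta$ and $\gamma$ near one, no memory is enough.

These results separate two acceptance rules under the same poll. They do not assert an advantage over a monotone method with a larger poll. The constants in Theorems 3.2 and 4.4 are large, and we have not tried to optimize them. The boundary case $\chi=0$ remains open, as does the smallest $\gamma$ for which every $\theta$ can be handled by some memory.

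## Appendix A. The drift of the merit function

This appendix proves Lemma 4.2. Let $m(y)=\min(1,1/y)$. Write $h_\infty$ and $\xi_\infty$ for $h$ and $\xi$ with $\bar h=\infty$. We first bound the mean of $\xi_\infty$.

**Lemma A.1.** *For every $y>0$, one has $E\,\xi_\infty(y,Z)\ge m(y)/1400$.*

**Proof.** Let $a=5/4$ and $\varphi(z)=7\xi_\infty(y,z)+7\xi_\infty(y,-z)$. It suffices to show that $E\varphi(|Z|)\ge m(y)/100$. With $A=6\ln\frac{y+2a}{y+a}$,
$$\varphi(z)=A+4\ln\Big(1-\frac{z^2}{y^2}\Big)+3\ln\Big(1-\frac{z^2}{(y+2a)^2}\Big)\qquad(0\le z<y).$$
For $z\ge y$, the inequality $y+z+2a\ge2(y+a)$ gives
$$\varphi(z)\ge\ln\frac{8(y+z)^4}{y(y+a)^3}\ge\ln\frac{128y^3}{(y+a)^3}.\tag{A.1}$$

Let $\omega=-\int_0^1\ln(1-t^2)\,dt=2-2\ln2=0.6137\ldots$. By concavity, $\ln(1-vt^2)\ge v\ln(1-t^2)$ for $v\in[0,1]$. Hence, for $R\le y$,
$$\frac1R\int_0^R\varphi\ge A-R^2Q,\qquad Q=\omega\Big(\frac4{y^2}+\frac3{(y+2a)^2}\Big).\tag{A.2}$$
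As functions of $y$, the quantity $A$ decreases and $yA$ increases. At $y=1$, both equal $6\ln(14/9)=2.6509\ldots$.

**Case 1: $y\ge1$.** For $z\ge y$, (A.1) gives $\varphi(z)>2>A-y^2Q$. So (A.2) also holds for $R>y$. Since $|Z|$ is uniform on $[0,R]$ with $ER^2=1$, we get $E\varphi(|Z|)\ge A-Q$. Finally, $yA\ge2.65$, while $y/(y+2a)^2\le1/10$ gives $yQ\le4.3\,\omega<2.64$.

**Case 2: $y<1$.** Given $|Z|<y$, the law of $|Z|$ is a mixture of uniform laws on intervals $[0,R]$ with $R\le y$. By (A.2), the conditional mean of $\varphi$ is at least
$$2.65-\omega(4+3/3.5^2)>0.04.$$

Now condition on $|Z|\ge y$. If $y\ge1/2$, then (A.1) gives $\varphi>1$. Suppose that $y<1/2$. The density of $|Z|$ is at most $1/\ell$ with $\ell=0.72$, so its conditional law stochastically dominates the uniform law on $[y,\ell]$. For $u,v>0$ and $0<t<1$, concavity gives
$$\ln\big((1-t)u+tv\big)\ge\frac{1-t}2\ln(2u)+\frac{1+t}2\ln\frac{2tv}{1+t}.$$
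The integral of the right-hand side over $t\in(0,1)$ is $\frac14(\ln u+3\ln v-1)$. Taking $u=2y$ and $v=y+\ell$ yields
$$4E\big[\ln(y+|Z|)\bigm||Z|\ge y\big]\ge\ln(2y)+3\ln(y+\ell)-1.$$
By (A.1), the conditional mean of $\varphi$ is at least
$$\ln16-1+3\ln\frac{y+\ell}{y+a}\ge\ln16-1+3\ln0.576>0.1.\qquad\square$$

**Proof of Lemma 4.2.** Since $p$ is non-increasing in $|z|$, has mass one, and has variance $1/3$, one has $p(z)\le1/(2|z|)$ and $p(z)\le1/(2|z|^3)$. Also $P(Z<-y/2)\le m(y)$.

We first choose $\bar h\ge1$. Truncation lowers $\xi_\infty$ by at most $(h_\infty((y+Z)/2)-\bar h)^+\mathbf 1_{\{Z>-y\}}$. Since $h_\infty(1/4)<1$, this vanishes unless $0<y+Z<1/2$, and on that range the density of $Z$ is at most $m(y)$. The expected loss is therefore at most
$$m(y)\int_0^{1/2}\big(h_\infty(v/2)-\bar h\big)^+dv.$$
Fix $\bar h$ so that the integral is at most $\lambda:=1/5600$. By Lemma A.1, the variable $W=\xi(y,Z)-\lambda\mathbf 1_{\{Z<-y/2\}}$ satisfies $EW\ge m(y)/2800$.

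We next bound the moments of $W$, with absolute constants. On $\{Z<-y/2\}$,
$$|W|\le\bar h+\lambda+|\ln(1+Z/y)|\,\mathbf 1_{\{Z>-y\}}.$$
The density of $1+Z/y$ on $(0,1/2)$ is at most $y\,p(y/2)\le4m(y)$. Hence $E[W^2e^{|W|/2};Z<-y/2]\le Cm(y)$. On $\{Z\ge-y/2\}$, one has $W\ge-\bar h-\ln2$ and $|W|\le(2|Z|+3)/y$. In particular, $EW^-\le C'$ for all $y$.

Let $K=20(1+C')$. Choose $y_0\in(0,1)$ so that $W\ge K$ whenever $y<y_0$ and $Z\ge1/2$. For $y<y_0$, replace $W$ by $\min(W,K)$. This only increases $e^{-sW}$, and the new mean is at least $K/20-C'=1$. We now have, for all $y>0$,
$$EW\ge m(y)/2800,\qquad E[W^2e^{W^-/2}]\le Cm(y).$$
For $0<s\le1/2$, one has $e^{-sW}\le1-sW+s^2W^2e^{W^-/2}$. Taking expectations and choosing $s\le1/(2800C)$ proves the lemma. $\square$
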